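# Hierarchical Queries with Bounded Aggregates on Tuple-Independent Databases: Tractability via Counting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the tractability theorem of Fink, Han and Olteanu. The theorem concerns their class $\mathcal{Q}^{\mathrm{hie}}$ of non-repeating, nested hierarchical queries with MIN, MAX, and bounded SUM and COUNT. It states that exact evaluation of these queries on tuple-independent databases has polynomial-time data complexity.

By reweighting one input relation, we reduce every aggregate to counting the answers of a join. The distribution of this count follows from a single identity over the integers. The proof covers set semantics and bag semantics with polynomially bounded multiplicities. It does not need the original assumption that the neutral elements of the aggregates are absent from the data.

## 1. INTRODUCTION

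This paper revisits the question of why hierarchical queries on probabilistic databases stay tractable when aggregates are added.

Fink, Han and Olteanu [4] define a class $\mathcal{Q}^{\mathrm{hie}}$ in which hierarchical joins, grouping and conditions on aggregate values may be nested, and no relation occurs twice. Their main tractability result [4, Theorem 3] is that these queries can be evaluated in polynomial time on tuple-independent databases, provided that SUM and COUNT are bounded. Their proof encodes query results as semiring and semimodule expressions [2] and compiles these into decomposition trees. It bounds the trees using the read-once property of hierarchical queries [6], and bounds the distributions at their nodes separately for MIN/MAX and for SUM. A case analysis over aggregates and comparison operators handles the correlation between the existence of a group and its aggregate value.

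Other treatments also choose an algebraic structure to fit the task. Ré and Suciu [7] evaluate a single HAVING condition by running a safe plan over a semiring that depends on the aggregate. Todor et al. [10] use generating functions over a monoid that depends on the aggregate. Abo Khamis et al. [1] give an elimination algorithm over 2-monoids for hierarchical Boolean queries, and Sen et al. [8] study HAVING in semirings with monus.

Closest to our argument is the work of Grohe, Lindner and Standke [5]. They compute answer-count probabilities of hierarchical joins, and observe that this part of their work is essentially a special case of [4]. We show the converse: counting is all that the theorem needs.

EXAMPLE 1. Two suppliers are present according to variables $x_1,x_2$. The first offers products at prices 10 and 50, with variables $y_1,y_2$. The second offers one at price 20, with variable $y_3$. All five variables are independent and uniform on $\{0,1\}$. If an answer with price $c$ is counted $w(c)$ times, the number of answers of the join is

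$$N_w = x_1\bigl(w(10)\,y_1+w(50)\,y_2\bigr)+x_2\,w(20)\,y_3 .$$

The weight $w(c)=1$ gives COUNT, and $w(c)=c$ gives SUM. For MAX, we count the answers above a threshold. The maximum is at most 20 exactly when $x_1y_2=0$, which has probability $3/4$. It is at most 10 exactly when $x_1y_2+x_2y_3=0$, which has probability $9/16$. Hence it equals 20 with probability $3/16$. □

The proof has three steps, one per section:

- We compute the distribution of the answer count of a non-repeating hierarchical join with bounded integer weights (Section 3).
- We read all four aggregates off such counts, and handle empty groups by one subtraction (Section 4).
- We handle nesting by replacing each subquery with a tuple-independent table (Section 5).

The only probabilistic tool is convolution of independent random variables. We use no semimodules, compilation or read-once factorisation, and no result of the cited papers.

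The ingredients have precedents. The first step is the recursion of Dalvi and Suciu [3], applied to counts as in [5, 7], with its two recursive cases merged. Using summed values as annotations and testing MIN and MAX against a threshold appear in [7]; the threshold test is also the textbook method for order statistics. Our contribution is to reduce the whole nested class to one counting statement.

## 2. PRELIMINARIES

### 2.1 Tuple-Independent Databases

A *tuple-independent database* lists finitely many distinct tuples $t$ for each relation $R$. Each has a random *multiplicity* $R(t)\in\mathbb{N}$, whose distribution is given as a list of values with rational probabilities. All multiplicities are mutually independent, and unlisted tuples have multiplicity 0.

We write $[E]$ for 1 if the condition $E$ holds and 0 otherwise.

Functions of pairwise disjoint sets of independent random variables are mutually independent. For independent $X,Y$ and any binary operation $\bullet$, the distribution of $X\bullet Y$ is given by *convolution*:

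$$\Pr[X\bullet Y=z]=\sum_{u\bullet v=z}\Pr[X=u]\,\Pr[Y=v]. \tag{1}$$

This takes one multiplication and one addition for each pair of possible values.

### 2.2 Query Language

Under *bag semantics*, selection $\sigma$ filters tuples, product $\times$ multiplies multiplicities, and projection $\pi$ adds them. Under *set semantics*, the input multiplicities are 0 or 1, and each projection is followed by the map $m\mapsto\min(m,1)$. These are the semantics for $\mathbb{N}$ and $\mathbb{B}$ in [4, Table 1].

The operator $\varpi_{\bar A;\gamma\leftarrow \mathrm{AGG}(C)}$ groups by the attributes $\bar A$. The *group* of $\bar a$ is the bag of $C$-values of the input tuples that agree with $\bar a$, taken with their multiplicities. Its aggregate value is denoted by $\gamma_{\bar a}$. On the empty bag, the aggregate returns its neutral element $e$, which is $0$ for COUNT and SUM, $+\infty$ for MIN, and $-\infty$ for MAX. The output tuple $(\bar a,\gamma_{\bar a})$ has multiplicity

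$$\Phi_{\bar a}=[\text{the group of }\bar a\text{ is non-empty, or }\bar A=\emptyset].$$

For $b\ge1$, a database is *$b$-bounded* for a query if all multiplicities are at most $b$, and the columns that the query sums contain integers of absolute value at most $b$. Columns under MIN or MAX need only be totally ordered. Throughout, the query is fixed, and *polynomial* means polynomial in $b$ and the size of the database.

A query is *non-repeating* if no base relation occurs in it twice. Consider

$$\pi_{\bar A}\sigma_\phi(Q_1\times\dots\times Q_n), \tag{2}$$

where $\phi$ is a conjunction of equalities, each between two attributes or between an attribute and a constant. The equalities between attributes partition the attributes into classes. For a class $x$, let $at(x)$ be the set of indices $i$ such that $Q_i$ has an attribute in $x$. A class is a *variable* if none of its attributes is in $\bar A$ or is equated with a constant.

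DEFINITION 1. *The query (2) is* hierarchical *if, for any two variables $x$ and $y$, the sets $at(x)$ and $at(y)$ are disjoint or one contains the other. An attribute is a* root *if its class $x$ has $at(x)=\{1,\dots,n\}$.*

## 3. QUERY EVALUATION I: COUNTING THE ANSWERS OF A JOIN

In this section and the next, the $Q_i$ in (2) are distinct base relations $R_i$. The *candidates* are the tuples $\bar a$ that (2) returns when all listed tuples are present. They can be enumerated in polynomial time, and no other tuple is ever returned.

Fix a candidate $\bar a$. Each class that is not a variable then has a value prescribed by $\bar a$ or by $\phi$. Replacing each attribute by this value, or by its variable, gives a list of atoms $q_{\bar a}=R_1(\bar t_1),\dots,R_n(\bar t_n)$.

Let $D$ be the set of values in the database. For any list $q$ of atoms, define its *count*

$$\#q=\sum_{h:\,\mathrm{var}(q)\to D}\ \ \prod_{R(\bar t)\in q}R(h(\bar t)),$$

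where $h$ leaves constants unchanged and an empty product is 1. The non-zero terms of $\#q_{\bar a}$ are the multiplicities of the join tuples that agree with $\bar a$. Hence $\#q_{\bar a}$ is the bag multiplicity of $\bar a$ in (2).

Since we shall reweight a relation, we allow the *entries* $R(t)$ to be arbitrary integers.

PROPOSITION 1. *Let $q$ be a hierarchical list of a fixed number of atoms of fixed arities, with distinct relation symbols. If the entries are independent random integers of absolute value at most $b$, then the distribution of $\#q$ can be computed in polynomial time.*

PROOF. If $q$ has no variables, then $\#q$ is a product of independent entries, and we apply (1).

Otherwise, choose a variable $x$ that occurs in the most atoms. Let $q'$ consist of the atoms containing $x$, and $q''$ of the others. No variable $y$ occurs in both lists. If one did, then $at(y)$ would meet $at(x)$ without being contained in it. It would therefore strictly contain $at(x)$, contrary to the choice of $x$. Distributivity now gives

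$$\#q\;=\;\#q''\cdot\sum_{a\in D}\#\bigl(q'|_{x\leftarrow a}\bigr). \tag{3}$$

The $|D|+1$ counts on the right depend on pairwise disjoint sets of entries. Indeed, $q'$ and $q''$ share no relation, and $q'|_{x\leftarrow a}$ reads only tuples that have $a$ in the positions of $x$. These counts are therefore independent. Each belongs to a hierarchical list with fewer variables, so we compute their distributions recursively and combine them by (1).

If $q$ has $k$ variables and $n$ atoms, there are at most $(|D|+2)^k$ calls, each with at most $|D|+n$ convolutions. Every count, partial sum and partial product is an integer of absolute value at most $(|D|+1)^k b^n$. Hence each convolution takes polynomially many operations. □

REMARK 1. Exact arithmetic also takes polynomial time. Every distribution computed in this paper belongs to a function of the input random variables. Its probabilities are therefore integer multiples of $1/\Delta$, where $\Delta$ is the product of all denominators in the input, a number of polynomial length.

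## 4. QUERY EVALUATION II: FROM COUNTS TO AGGREGATES

We now obtain the aggregates from Proposition 1, without looking at the join again.

PROPOSITION 2. *Let $\pi_{\bar A}\sigma_\phi(R_1\times\dots\times R_n)$ be non-repeating and hierarchical, and let AGG be COUNT, SUM, MIN or MAX. Consider*

$$\varpi_{\bar A;\gamma\leftarrow\mathrm{AGG}(C)}\,\sigma_\phi(R_1\times\dots\times R_n)$$

*on a $b$-bounded tuple-independent database. For each candidate $\bar a$, the joint distribution of $(\Phi_{\bar a},\gamma_{\bar a})$ can be computed in polynomial time.*

PROOF. Let $G$ be the group of $\bar a$, and write $\Phi,\gamma$ for $\Phi_{\bar a},\gamma_{\bar a}$. Say $C$ is an attribute of $R_1$. Given an integer weight function $w$, replace each listed entry $R_1(t)$ by $w(t.C)\,R_1(t)$. The entries stay independent. Each term of $\#q_{\bar a}$ has exactly one factor from $R_1$, so the count becomes

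$$N_w=\sum_{c\in G}w(c),$$

where the sum respects multiplicities. By Proposition 1, the distribution of $N_w$ can be computed in polynomial time whenever $w$ is polynomially bounded. Writing weights as expressions in $c$, we have

$$\begin{aligned}
\mathrm{COUNT}(G)&=N_1, &\qquad \mathrm{MAX}(G)\le v&\iff N_{[c>v]}=0,\\
\mathrm{SUM}(G)&=N_c, &\qquad \mathrm{MIN}(G)\ge v&\iff N_{[c<v]}=0.
\end{aligned}$$

All four statements also hold when $G$ is empty. For COUNT and SUM they give the distribution of $\gamma$ directly. For MIN and MAX, $\gamma$ is either $e$ or a value in the column $R_1.C$. We let $v$ run through these values in order and take differences of consecutive probabilities.

If $\bar A=\emptyset$, then $\Phi=1$ and we are done. Otherwise, $\Phi=0$ is the event $N_1=0$, and on this event $\gamma=e$. Thus

$$\begin{aligned}
\Pr[\Phi=0,\ \gamma=v]&=[v=e]\cdot\Pr[N_1=0],\\
\Pr[\Phi=1,\ \gamma=v]&=\Pr[\gamma=v]-[v=e]\cdot\Pr[N_1=0].
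\end{aligned}\tag{4}$$

This is the joint distribution. □

If $\bar A=\emptyset$ and there is no candidate, the one group is always empty, so $(\Phi,\gamma)=(1,e)$.

EXAMPLE 2. A group has two independent tuples with values 0 and 3, each present with probability $1/2$. Its SUM is 0 with probability $1/2$, and it is empty with probability $1/4$. By (4), it exists and has SUM 0 with probability $1/4$. This input is excluded in [4], because it contains the neutral element of SUM. □

## 5. TRACTABLE QUERY EVALUATION

This section proves the theorem of Fink, Han and Olteanu in the following form. Their classes $\mathcal{Q}^{\mathrm{ind}}\subseteq\mathcal{Q}^{\mathrm{hie}}$ are recalled after the statement.

THEOREM 1 (TRACTABLE QUERIES). *Fix a non-repeating query $Q\in\mathcal{Q}^{\mathrm{hie}}$, under set or bag semantics. Given a $b$-bounded tuple-independent database, one can compute for every result tuple the exact distribution of its multiplicity, jointly with its aggregate value if it has one. The total time is polynomial in $b$ and the size of the database. If $Q\in\mathcal{Q}^{\mathrm{ind}}$, the multiplicities of the result tuples are mutually independent.*

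In both definitions, the aggregates are COUNT, SUM, MIN or MAX.

DEFINITION 2 (CLASS $\mathcal{Q}^{\mathrm{ind}}$ [4, Definition 8]). *Base relations belong to $\mathcal{Q}^{\mathrm{ind}}$. If $Q_1,\dots,Q_n$ belong to it, then so do:*

- **(a)** *$\pi_{\bar A}\sigma_\phi\,\varpi_{\bar B;\gamma\leftarrow\mathrm{AGG}(C)}(Q_1)$, where $\bar A\subseteq\bar B$ and $\phi$ is a conjunction of comparisons among $\gamma$, the attributes $\bar B$, and constants;*
- **(b)** *any hierarchical query (2) in which all attributes of $\bar A$ are roots;*
- **(c)** *$\pi_\emptyset\sigma_{\gamma_1\theta\gamma_2}\bigl(\varpi_{\emptyset;\gamma_1\leftarrow\mathrm{AGG}_1(C_1)}(Q_1)\times\varpi_{\emptyset;\gamma_2\leftarrow\mathrm{AGG}_2(C_2)}(Q_2)\bigr)$, for any comparison operator $\theta$.*

DEFINITION 3 (CLASS $\mathcal{Q}^{\mathrm{hie}}$ [4, Definition 9]). *Whenever $Q_1,\dots,Q_n\in\mathcal{Q}^{\mathrm{ind}}$ and (2) is hierarchical, $\mathcal{Q}^{\mathrm{hie}}$ contains:*

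- **(d)** *$\pi_{\bar A}\,\varpi_{\bar A;\gamma\leftarrow\mathrm{AGG}(C)}\,\sigma_\phi(Q_1\times\dots\times Q_n)$;*
- **(e)** *the query (2) itself.*

The outer projection in (d) only discards $\gamma$, and we allow it to be omitted.

PROOF OF THEOREM 1. We use induction on $Q$. Base relations need no computation.

Otherwise, the induction hypothesis lets us compute the result of each $Q_i$ as a table with independent multiplicities. The $Q_i$ read disjoint sets of base relations, so these tables together form a tuple-independent database. This database is $b'$-bounded for a polynomial $b'$. Its columns are copied from base columns, since no query in $\mathcal{Q}^{\mathrm{ind}}$ outputs an aggregate value. Its multiplicities are polynomially bounded, since each of the constantly many operators at most multiplies two multiplicities or adds polynomially many.

A fixed number of polynomial-time steps compose to polynomial time. We may therefore assume that the $Q_i$ are base relations.

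*Cases (e) and (b).* The multiplicity of a candidate $\bar a$ is $\#q_{\bar a}$, or $\min(\#q_{\bar a},1)$ under set semantics. Proposition 1 gives its distribution. In case (b), two distinct candidates differ on a root attribute, and every $Q_i$ has an attribute in its class. Hence no input tuple contributes to both candidates, and the multiplicities are mutually independent.

*Case (d).* This is Proposition 2.

*Case (a).* A query of the form (2) with $n=1$ is hierarchical, and all its attributes are roots. Proposition 2 therefore gives the joint distribution of $(\Phi_{\bar g},\gamma_{\bar g})$ for each group $\bar g$ of $Q_1$. From it we obtain the distribution of

$$T(\bar g)=\Phi_{\bar g}\cdot[\phi(\bar g,\gamma_{\bar g})].$$

Different groups use disjoint sets of tuples of $Q_1$, so $T$ is a tuple-independent table. The result of $Q$ is $\pi_{\bar A}(T)$, which is covered by case (b).

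*Case (c).* Proposition 2 gives the distributions of $\gamma_1$ and $\gamma_2$, which are independent. The only result tuple has multiplicity $[\gamma_1\,\theta\,\gamma_2]$, and (1) gives its distribution. □

**Relation to the Original Hypotheses.** Bounded SUM and COUNT in [4, Proposition 3] mean multiplicities in $\{0,1\}$ and summed values in $\{0,\dots,m\}$ for a constant $m$. This is the case $b=\max(m,1)$. Values with a fixed number of decimal places are first scaled to integers. A table that repeats a tuple with separate random variables is handled by adding a row identifier and projecting it away with rule (b). The further assumption in [4] that $e$ does not occur in the data is unnecessary, by (4).

For MIN and MAX, [4, Proposition 2] admits arbitrary multiplicities by reducing them to 0 and 1, and the same reduction applies here. Suppose the nearest aggregate above a base relation is MIN or MAX, or there is none. Replacing its multiplicities $m$ by $\min(m,1)$ then changes no aggregate value and no tuple's presence. This holds because presence under $\sigma$, $\pi$ and $\times$, and the values of MIN and MAX, depend only on which input tuples are present. Such a relation thus needs a bound only if it lies below no aggregate and full distributions of output multiplicities are wanted. In that situation some restriction is unavoidable: if $R(i)\in\{0,2^i\}$ for $i=1,\dots,n$, then $\pi_\emptyset(R)$ has $2^n$ possible multiplicities.

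**Further Aggregates.** Only Proposition 2 depends on the aggregate, so the proof extends to other aggregates whose threshold tests are weighted counts. We give two that [4] does not treat. AVG in a single HAVING condition is studied in [7], and Shapley values for averages and quantiles in [9].

COROLLARY 1. *Theorem 1 remains true if queries may also use the lower MEDIAN, and AVG over integers of absolute value at most $b$, both with value $e=-\infty$ on the empty bag.*

PROOF. For every group $G$, every value $v$, and all integers $r$ and $s\ge1$,

$$\mathrm{MEDIAN}(G)\le v\iff N_{[c>v]-[c\le v]}\le0,\qquad \mathrm{AVG}(G)\le r/s\iff N_{sc-r}\le0 .$$

The median is $e$ or a value in the aggregated column. Let $L$ be a polynomial bound on the size of $G$. The average is either $e$, with probability $\Pr[N_1=0]$, or a fraction $r/s$ with $1\le s\le L$ and $|r|\le bL$. In both cases there are polynomially many thresholds, with polynomially bounded weights. Taking differences and applying (4) proves Proposition 2 for these aggregates. The proof of Theorem 1 is unchanged. □
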